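# oSHA: Online Successive Halving for Hyperparameter Optimization with Late-Arriving Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization (HPO) owes much of its efficiency to the successive halving algorithm (SHA), whose guarantee assumes that all configurations are available from the start. Asynchronous and incremental variants accept new configurations during a run, but a good configuration that arrives late may face a delay that grows with the length of the run. We show that this price can be avoided. We consider non-stochastic learning curves with an unknown common convergence envelope, arbitrary and possibly adaptive release times, and any number of time-shared workers. We propose online SHA (oSHA) and prove that its recommendation is $\epsilon$-optimal at every time $t$ such that each window ending at $t$ satisfies a budget condition of the same form as that of SHA. The loss consists of absolute constants, one of them inside the inverse envelope. Given a maximum budget $R$ per configuration, the condition contains a single factor $\log R$, which is necessary even without late arrivals. Without a maximum budget, a summability condition characterizes the nondecreasing factors that can replace it.

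## 1 Introduction

Training a model is expensive, and hyperparameter optimization (HPO) requires training many. Multi-fidelity methods reduce this cost by evaluating most configurations only briefly. The best understood of them is the successive halving algorithm (SHA). Without knowing how quickly learning curves converge, it identifies the best of a fixed set of configurations at a cost within roughly a logarithmic factor of what is needed to tell them apart (Jamieson & Talwalkar, 2016).

In practice, the set is rarely fixed. Users extend runs, and model-based samplers propose configurations in response to earlier results. Asynchronous SHA (ASHA; Li et al., 2020) and incremental SHA (iSHA; Brandt et al., 2024) allow the set to grow. However, Brandt et al. identify a cost of doing so. In their model of ASHA with reduction factor $\eta$, a best configuration sampled when the rungs up to $K$ are full reaches a new top rung only after $\eta^K-1$ further configurations have been sampled (their Corollary 6.3). Likewise, iSHA as analyzed there revises its answer only after the set has grown by a factor of $\eta$. Both delays scale with the history of the run. This matters most for a sampler that learns, since its best proposals tend to come late.

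We ask whether a scheduler must pay for late arrivals at all. In the standard non-stochastic model, we find that it need only pay constants.

**Contributions.** All results assume a common convergence envelope that is unknown to the scheduler, and workers that can be time-shared.

- We give a simple asynchronous rule that promotes configurations in pairs. It extends the summed form of the SHA bound to arbitrary release times and parallel workers (Theorem 6.1).
- Our main result is a scheduler, oSHA, that does the same for the sharper maximum form, in which the guarantees of SHA and iSHA are stated (Theorem 6.3). It needs no knowledge of the accuracy, the stopping time, or future arrivals.
- We show that its dependence on the budget per configuration is optimal up to a constant, with or without a maximum budget (Theorem 6.4).

## 2 Hyperparameter Optimization

We use the bandit formulation of HPO. A configuration is an *arm* $i$, and $\ell_{i,r}\in\mathbb R$ is its validation loss after training with budget $r\in\mathbb N$. The maximum budget $R$ is a power of two or $\infty$.

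**Assumption 2.1.** There are numbers $\nu_i$ and a nonincreasing function $\gamma:\mathbb N\to[0,\infty)$ tending to zero such that $|\ell_{i,r}-\nu_i|\le\gamma(r)$ for all $i$ and $r$. If $R<\infty$, then $\gamma(R)=0$.

We write $\gamma^{-1}(x)=\min\{r\ge1:\gamma(r)\le x\}$. Learning curves may cross and need not be monotone.

Arm $i$ is released at time $a_i\ge0$, with finitely many releases in any bounded interval. Its *age* at time $u$ is $u-a_i$. Our guarantees hold for every realized sequence of arms, so the sampler may choose arms and release times using everything observed so far.

The *job* $(i,k)$ takes $2^k$ units of work and reveals $\ell_{i,2^k}$. Training therefore need not be resumable. There are $P$ workers, meaning that jobs run at rates in $[0,1]$ whose sum is at most $P$.

At each time $t$ the scheduler recommends a released arm. Let
$$\nu_*=\min_{a_i\le t}\nu_i,\qquad \Delta_i=\nu_i-\nu_* .$$
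The recommendation is *$\epsilon$-optimal* if its gap $\Delta_i$ is at most $\epsilon$. It thus competes with all released arms, including the latest.

## 3 Successive Halving

SHA (Karnin et al., 2013) evaluates $n$ arms on a small budget, keeps the better half, and repeats with twice the budget per arm. For $\nu_1<\nu_2\le\dots\le\nu_n$, Jamieson & Talwalkar (2016, Theorem 1) show that it returns the best arm if its total budget exceeds
$$z_{\rm SHA}=2\lceil\log_2n\rceil\max_{i\ge2}\ i\,\big(1+\gamma^{-1}(\Delta_i/2)\big).\tag{1}$$
Brandt et al. (2024, Theorem 6.4) state a bound of this shape for iSHA. We call it the *maximum form*. Up to a constant, the maximum is at most $\sum_{i\ge2}\gamma^{-1}(\Delta_i/2)$. The resulting *summed form* can be larger by a factor of order $\log n$.

With release times, one inequality for the total budget cannot suffice. The arms released during a window $[u,t]$ can receive only $P(t-u)$ units of work by time $t$, however long the run has lasted. The natural counterpart of (1) therefore imposes one inequality for every window ending at $t$.

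## 4 Related Work

Hyperband (Li et al., 2018) runs SHA with several starting budgets. ASHA removes its synchronization and justifies early promotions by the law of large numbers. Later variants delay promotions (Li et al., 2022) or limit the number of rungs adaptively (Bohdal et al., 2023). Falkner et al. (2018) and Klein et al. (2020) add model-based samplers. Both Jamieson & Talwalkar (2016) and Brandt et al. (2024) name adaptive sampling as future work. The latter paper is closest to ours. We know of no earlier guarantee of the form (1) for arbitrary release times.

For stochastic bandits, anytime identification is studied by Zhao et al. (2023) and Komiyama et al. (2025), without release times. Arriving arms are studied under cumulative regret by Ghalme et al. (2021) and Zheng et al. (2026).

Several of our tools come from elsewhere. Spreading work over doubling budgets goes back to Luby et al. (1993), and our lower bound follows the hedging arguments there and in Carpentier & Locatelli (2016). Preferring the youngest item is the shortest-in-system rule of adversarial queueing (Andrews et al., 2001). Restarting on dyadic intervals of all lengths is standard in adaptive online learning (Daniely et al., 2015). Applied directly to SHA, it divides the workers among the lengths and costs a second logarithm. Our new ingredients are a median taken over an arm's lifetime and a test that suppresses most of these restarts.

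## 5 Online Successive Halving

An arm starts in rung $0$ and moves from rung $k$ to rung $k+1$ when job $(i,k)$ is first completed. Duplicate completions are ignored. In rung $k\ge1$ the arm *displays* the loss $\ell_{i,2^{k-1}}$, and in rung $0$ it displays $+\infty$. Let $x_i(u)$ be the loss displayed at time $u$.

The *lifetime median* $M_i(u)$ is the smallest $x$ such that $x_i(\cdot)\le x$ during at least half of $[a_i,u]$. We set $M_i(a_i)=+\infty$.

The only parameters are shares $p_0\ge p_1\ge\dots>0$, one for each $k$ with $2^k\le R$, with $\sum_kp_k\le1$. They determine capacities $c_k$ as specified below.

A *pool of level $k$* has $q_k=\lceil c_k\rceil$ threads, each working at rate $c_k/q_k$. It is responsible for a set of rungs, called its *range*. An arm *waits* for the pool if it is in the range and no thread of this pool holds it. Whenever an arm waits, a free thread begins a task and holds the task's arms until the task ends.

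### 5.1 Paired Promotions

Always promoting the best-looking arm has a weakness. Old arms that were passed over in one rung may look better in the next and block a newcomer there. Algorithm 1 therefore accompanies each such promotion with the promotion of a young arm.

---

**Algorithm 1** Paired promotions

For each $k$ with $2^k\le R$, run a pool of level $k$ with range $\{k\}$. A task begun at time $u$ does the following:

1. Choose a waiting arm $z$ with the smallest displayed loss.
2. Choose a most recently released waiting arm $y$ with $x_y(u)\le M_z(u)$, if one exists.
3. Run job $k$ for the one or two arms chosen.

**Output at time $t$:** an arm minimizing $M_i(t)$.

---

Ties are broken arbitrarily throughout. If all $c_k$ are integers, Algorithm 1 needs neither time-sharing nor preemption.

### 5.2 Probes and Sweeps

Under Algorithm 1, the delays in different rungs add up. To reach the maximum form, we add *sweeps*, which are short synchronous passes through the rungs. We cannot afford sweeps on all time scales, so old arms may veto short ones. *Probes* collect the evidence for these vetoes.

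For $j\ge1$, let $\omega_j(u)$ be the largest difference between two losses that a single arm has displayed in rungs $\ge j$ by time $u$, or $0$ if there are none. Let $\mu_k(u)$ be the smallest loss displayed in rung $k$ by time $u$, or $+\infty$ if there is none.

Let $j$ be the rung occupied by arm $z$ at half its present age, that is, at time $(a_z+u)/2$. We say that $z$ *claims rung $k$* at time $u$ if
$$1\le j\le k\qquad\text{and}\qquad x_z(u)-3\,\omega_j(u)\le\mu_k(u).\tag{2}$$

---

**Algorithm 2** Online Successive Halving (oSHA)

Set $c_k=Pp_k/3$ and run three components concurrently.

**Pairs.** Run Algorithm 1.

**Probes.** For each $k\ge1$ with $2^k\le R$, let $2^h$ be the largest power of two dividing $k$. Run a pool of level $k$ with range $\{l\ge1:k-3\cdot2^h\le l<k\}$. A task takes a waiting arm with the smallest displayed loss and runs its remaining jobs up to job $k-1$, in order.

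**Sweeps.** For each scale $L\in\{1,2,4,\dots\}$, launch a sweep at every multiple of $L$ and abort it at the next. It visits the rungs $k$ with $2^k\le\min\{R,L/8\}$ in increasing order. On reaching rung $k$ at time $u$, it *uses* the rung if both conditions hold:

- (S1) No arm of age at least $128L$ claims rung $k$ at time $u$.
- (S2) No sweep of scale at most $L/32$ used rung $k$ at a time in $[u-L,u)$.

In that case it selects the $\lfloor Lc_k/(128\cdot2^k)\rfloor$ arms of rung $k$ with the smallest displayed losses, whether held or not, or all of them if there are fewer. It completes job $k$ for these arms and then moves on. Otherwise it moves on immediately.

All sweeps share capacity $P/3$. It is assigned greedily, smaller scales first, with rate at most one per job.

**Output at time $t$:** an arm minimizing $M_i(t)$.

---

Each component uses capacity at most $P/3$.

## 6 Theoretical Results

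We first analyze paired promotions, then oSHA, and finally the limits of any scheduler. Assumption 2.1 is in force throughout. For a time $t$ and an accuracy $\epsilon\ge0$, define
$$\tau_i=\gamma^{-1}\Big(\max\Big\{\frac\epsilon2,\frac{\Delta_i}{32}\Big\}\Big),\qquad w(\tau)=\frac{\tau}{p_{\lceil\log_2\tau\rceil}} .$$
We call $w(\tau_i)$ the *charge* of arm $i$. Two choices of shares are of particular interest:

- If $R<\infty$, equal shares give $w(\tau)=(1+\log_2R)\,\tau$.
- If $R=\infty$, shares proportional to $1/((k+2)\ln^2(k+2))$ give $w(\tau)=O(\tau\log\tau\,(\log\log\tau)^2)$.

For an arm $i$, list the charges of all arms released during $[a_i,t]$ as $w_{(1)}\ge w_{(2)}\ge\cdots$, and put
$$H_i^{\rm sum}=\sum_sw_{(s)},\qquad H_i^{\max}=\max_s\ s\,w_{(s)}\ \le\ H_i^{\rm sum}.$$

### 6.1 Theoretical Analysis of Paired Promotions

**Theorem 6.1** (Sufficient Budget for Paired Promotions). *Run Algorithm 1 with $c_k=Pp_k$. For any $t$ and $\epsilon\ge0$, the recommendation at time $t$ is $\epsilon$-optimal if every arm released by time $t$ satisfies*
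$$t-a_i\ \ge\ 256\,\max\{\tau_i,\ H_i^{\rm sum}/P\}.$$

This also bounds how often and for how long the recommendation can be wrong. Let $\tau_i^\circ$ be the value of $\tau_i$ at $t=a_i$.

**Corollary 6.2** (Duration of Errors). *In the setting of Theorem 6.1, let $P=1$ and consider times after the first release.*

1. *For any release times, the recommendation fails to be $\epsilon$-optimal for a total time of at most $256\sum_iw(\tau_i^\circ)$.*
2. *Suppose that the arms released in any interval of length $T$ satisfy $\sum w(\tau_i^\circ)\le D+T/512$. Then no uninterrupted period of failure is longer than $512D$.*

The second bound depends on the size of the sampler's bursts and not on the length of the run. Both results are proved in Appendix A.2.

### 6.2 Theoretical Analysis of oSHA

**Theorem 6.3** (Sufficient Budget for oSHA). *Let $C=2^{18}$. For any $t$ and $\epsilon\ge0$, the recommendation of oSHA at time $t$ is $\epsilon$-optimal if every arm released by time $t$ satisfies*
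$$t-a_i\ \ge\ C\,\max\{\tau_i,\ H_i^{\max}/P\}.\tag{3}$$

The proof is in Appendix A.3. The first term in (3) is the time needed to train arm $i$ itself. The second is the SHA budget of the window $[a_i,t]$, divided among the workers.

For comparison with (1), release all arms at time zero and take $P=1$, equal shares, and $\epsilon=\Delta_2/16$. Then oSHA recommends the best arm at all times
$$t\ \ge\ C\,(1+\log_2R)\max_{i\ge2}\ i\,\gamma^{-1}(\Delta_i/32).$$
Apart from the leading constant, this differs from (1) in two ways. First, $\log R$ replaces $\log n$, which is no loss in the usual regime $n\ge R$. Second, the gap is divided by $32$ instead of $2$. This costs a constant factor for a polynomial envelope, but can cost more for slower ones.

### 6.3 Optimality

**Theorem 6.4** (Achievable Charges). *Let $W$ be a positive nondecreasing function on the budgets $r\le R$.*

1. *Fix $P$ and $\kappa>0$, and let $\epsilon=0$. Suppose a scheduler recommends the best arm with probability at least $2/3$ whenever all arms are released at time zero, $t\ge\kappa\max_i\tau_i$, and $Pt\ge\sum_iW(\tau_i)$. It may randomize, know $t$, resume training, and observe every intermediate loss. Then $\sum_{r\le R}1/W(r)\le6$.*
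2. *If $W(r)/r$ is nondecreasing and $\sum_{r\le R}1/W(r)\le1$, then there are shares for which $w\le2W$.*

The proof is in Appendix A.4. For finite $R$, a linear charge $W(r)=\sigma r$ requires $\sigma\ge(\ln R)/6$, so equal shares are optimal up to a constant. For $R=\infty$, a charge with $W(r)/r$ nondecreasing is achievable up to a constant exactly when $\sum_r1/W(r)<\infty$.

The lower bound concerns a fixed set of arms, a known stopping time, and the summed form. The matching upper bound allows arbitrary arrivals, an unknown stopping time, and the maximum form.

## 7 Conclusion and Future Work

Under a common convergence envelope, the budget guarantee of successive halving extends, up to constants, to arbitrary arrival sequences and parallel workers. The growing promotion cost identified by Brandt et al. (2024) is therefore avoidable.

Our results concern scheduling and say nothing about the quality of the sampler's proposals. The constant in Theorem 6.3 is large, and we report no experiments. Algorithm 1 is the more natural candidate for implementation. It remains open whether the constant $32$ inside $\gamma^{-1}$ can be brought down to $2$, and whether comparisons within rungs alone suffice for (3).

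## A Proofs

### A.1 Common Preliminaries

Fix $t$ and $\epsilon$ satisfying the hypothesis of Theorem 6.1 or 6.3. We consider only times up to $t$ and arms released by then. Both algorithms are invariant under a common shift of all losses, so assume $\nu_*=0$ and hence $\nu_i=\Delta_i\ge0$.

Write $d_i=t-a_i$, $e_0=\infty$, and $e_k=\gamma(2^{k-1})$ for $k\ge1$. A loss displayed by arm $i$ in rung $k\ge1$ is within $e_k$ of $\Delta_i$.

Let $J=\lceil\log_2\gamma^{-1}(\epsilon/2)\rceil$, which is finite by the hypothesis applied to a best arm. Then $2^J\le R$ and $e_{J+1}\le\epsilon/2<e_J$. The definition of $\tau_y$ gives
$$k\le J\ \text{ and }\ \Delta_y\le28e_k\quad\Longrightarrow\quad\tau_y>2^{k-1}\ \text{ and }\ w(\tau_y)\ge2^{k-1}/p_k.\tag{4}$$

Call an arm a *contender* while it is in a rung $k\le J$ and displays a loss of at most $10e_k$. Every arm in rung $0$ is a contender. Call arm $i$ *timely* if it is a contender for a total time of less than $d_i/4$.

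**Lemma A.1.** *If all arms are timely, the recommendation is $\epsilon$-optimal.*

*Proof.* A best arm is a contender in every rung up to $J$. It therefore spends more than half its life above rung $J$, so its lifetime median is at most $e_{J+1}$.

Now let $\Delta_y>\epsilon\ge2e_{J+1}$. Above rung $J$, arm $y$ displays more than $e_{J+1}$. As a non-contender in a rung $k\le J$, it displays more than $10e_k\ge e_{J+1}$. These cases cover more than half its life, so $M_y(t)>e_{J+1}$. ∎

Define
$$S_k(n)=2^{k+2}(1+n/c_k).$$
Since the capacities are nonincreasing, $S_l(n)\le2^{l-k}S_k(n)$ for $l\le k$.

**Lemma A.2.** *Suppose an arm $b$ stays in the range of a pool of level $k$ throughout a time interval. Let $B\ni b$ be a set of arms such that every task of this pool begun in the interval while $b$ waits contains a member of $B$. Then the interval has length at most $S_k(|B|)$. Moreover, each task lasts at most $S_k(1)$.*

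*Proof.* A task has size at most $2^{k+1}$, so it lasts at most
$$T=2^{k+1}q_k/c_k\le2^{k+1}(1+1/c_k).$$
When it ends, its arms have left the range. Hence no arm occurs in two tasks of the pool.

While $b$ waits, all $q_k$ threads are busy. They work on tasks already in progress at the start of the interval, or on at most $|B|-1$ further tasks. Thus $b$ waits at most $T(1+(|B|-1)/q_k)$ and is then held for at most $T$. The total is at most $2^{k+2}+2^{k+1}(|B|+1)/c_k\le S_k(|B|)$. ∎

We prove timeliness by induction on the release time. **From now on, fix an arm $i$, write $d=d_i$, and assume that all arms released strictly earlier are timely.** Call an arm $y$ *recent* if $d_y\le2d$.

If $z$ is not recent, its age at any time $u\ge a_i$ is at least $d_z-d>d_z/2$. By timeliness, it has been a non-contender for more than half of $[a_z,u]$. On the other hand, an arm with gap at most $9e_k$, where $k\le J$, is a contender in every rung up to $k$. Consequently, for $k\le J$:

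> **(R)** An arm with gap at most $9e_k$ that is in a rung $\le k$ at some time $u\ge a_i$ is recent.

**Lemma A.3.** *Under either algorithm, if $i$ is a contender in rung $k$, it stays there for at most $S_k(n)$, where $n$ is the number of recent arms with gap at most $14e_k$.*

*Proof.* Let $B$ be the set of these $n$ arms. It contains $i$. By Lemma A.2, it suffices to show that a pair begun at a time $u$ while $i$ waits contains a member of $B$.

The first arm $z$ satisfies $x_z(u)\le x_i(u)\le10e_k$, so $\Delta_z\le11e_k$.

- **Case 1:** $z$ is recent. Then $z\in B$. By (R), this always happens for $k=0$.
- **Case 2:** $z$ is not recent. Consider any earlier time at which it was a non-contender, displaying a loss $x$ in a rung $j\le k$. Then $x>10e_j$, so $9e_j<\Delta_z\le11e_k$. It follows that
$$10e_k\le10e_j<x\le\Delta_z+e_j<13e_k .$$
Such times cover more than half its life, so $10e_k<M_z(u)<13e_k$. Arm $i$ is therefore eligible in step 2 of Algorithm 1. The chosen arm $y$ satisfies $a_y\ge a_i$ and $\Delta_y\le14e_k$, so $y\in B$. ∎

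For $k\le J$, let $\mathcal N_k$ be the set of recent arms with gap at most $28e_k$, and let $N_k=|\mathcal N_k|$.

### A.2 Proofs of Theorem 6.1 and Corollary 6.2

*Proof of Theorem 6.1.* Put $k_y=\lceil\log_2\tau_y\rceil$. By (4), $y\in\mathcal N_k$ implies $k\le k_y$. Also,
$$\sum_{k\le k_y}2^k<4\tau_y,\qquad\sum_{k\le k_y}2^k/p_k<4w(\tau_y).$$
We sum Lemma A.3 over the rungs in which $i$ is a contender. Its time as a contender is at most
$$16\tau_i+\frac{16}{P}\sum_{y\text{ recent}}w(\tau_y)\ \le\ \frac d{16}+\frac{16\cdot2d}{256}\ <\ \frac d4 .$$
Here we applied the hypothesis to $i$ and to the earliest recent arm. This completes the induction, and Lemma A.1 applies. ∎

*Proof of Corollary 6.2.* Gaps only increase over time, so $\tau_i\le\tau_i^\circ$. Consider an auxiliary queue, served at unit rate, to which arm $i$ adds $256w(\tau_i^\circ)$ units of work at time $a_i$. If the queue is empty at time $t$, the work added during $[a_i,t]$ is at most $t-a_i$ for every $i$. Since $w$ is nondecreasing and $w(\tau)\ge\tau$, Theorem 6.1 applies at that time.

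The queue is nonempty for a total time of $256\sum_iw(\tau_i^\circ)$, which proves part 1. If a busy period has lasted for time $T$, then $T\le256(D+T/512)$, which proves part 2. ∎

### A.3 Proof of Theorem 6.3

By (4) and by (3) for the earliest recent arm, $N_k2^{k-1}/p_k\le2Pd/C$. If $i\in\mathcal N_k$, then also $2^k<2\tau_i$. Hence, whenever $i\in\mathcal N_k$,
$$\frac{2^kN_k}{c_k}\le\frac{12d}{C},\qquad2^k\le\frac{2d}{C}.\tag{5}$$
Put $\rho=56d/C<d/4096$. It follows that
$$S_l(N_k)\le2^{\,l-k}\rho\qquad\text{whenever }l\le k\le J\text{ and }i\in\mathcal N_k.\tag{6}$$

Call a rung $k\le J$ *deep* if $\Delta_i\le e_k$. The deep rungs form an initial segment. In a deep rung $k$, arm $i$ displays at most $2e_k$. Any arm sharing that rung with $i$ and displaying at most the loss of $i$ has gap at most $3e_k$, and so belongs to $\mathcal N_k$ by (R).

**Step 1: Arm $i$ is a contender in non-deep rungs for a total time of at most $8\rho$.**

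Such rungs satisfy $\Delta_i/11\le e_k<\Delta_i$. Divide them into at most four groups, within each of which $e_k$ varies by a factor of at most two. If $k'$ is the last rung of a group, then $14e_k\le28e_{k'}$ for each rung $k$ of that group. By Lemma A.3 and (6), the group takes time at most $\sum_{k\le k'}S_k(N_{k'})\le2\rho$.

It remains to show that $i$ has left the deep rungs by age $d/8$.

**Step 2: A long delay in deep rungs reveals a large oscillation.**

**Lemma A.4.** *Suppose $i$ is in rung $j\ge1$ at time $u_0$ and in a deep rung $k$ at time $u_1\ge u_0+d/32$. Then $\omega_j(u_1)\ge e_k$.*

*Proof.* Suppose that $\omega_j(u_1)<e_k$. Let $u'=(u_0+u_1)/2$, and let $k_1$ be the rung of $i$ at time $u'$. For $j\le l\le k_1$, let $s_l$ be the time $i$ spends in rung $l$ during $[u_0,u']$. Thus $\sum_ls_l\ge d/64$.

Let $B_l$ consist of $i$ and all arms that share rung $l$ with it at some time in $[u_0,u']$ while displaying at most its loss. Then $B_l\subseteq\mathcal N_l$. The first arm of each pair begun in this period while $i$ waits in rung $l$ lies in $B_l$. Lemma A.2 and (6) give
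$$s_l\le S_l(|B_l|)\le\rho.\tag{7}$$

We improve this bound for rungs away from both ends. Suppose $h\ge0$ is an integer with
$$3\cdot2^h\le\delta_l:=\min\{l-j,\ k_1-l\}.$$
Let $k'$ be the odd multiple of $2^h$ in $(l+2^h,\ l+3\cdot2^h]$. Then $k'\le k_1\le k$. The range of the probe pool of level $k'$ contains $l,\dots,k'-1$ and no rung below $j$.

Arm $i$ displays at most $2e_k$ in rung $k$. By the assumption on $\omega_j$, it displayed less than $3e_k$ in rung $l$. So did every $b\in B_l$. Hence all losses that $b$ displays in rungs $\ge l$ by time $u_1$ are less than $4e_k$.

We claim that every $b\in B_l$ reaches rung $k'$ by time $u_1$. Otherwise, $b$ stays in the range of the probe pool throughout $[u',u_1-\rho]$. Consider an arm $y$ taken by that pool during this interval while $b$ waits.

- When taken, it displays less than $4e_k$ in a rung $\ge j$.
- Its task lasts at most $S_{k'}(1)\le\rho$, so it reaches rung $k'$ by time $u_1$.
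- In rung $k'$ it therefore displays less than $5e_k$, which gives $\Delta_y<5e_k+e_{k'}\le6e_{k'}$.

By (R), $y\in\mathcal N_{k'}$. Lemma A.2 with the set $\mathcal N_{k'}\cup\{b\}$ now gives
$$d/64-\rho\le S_{k'}(N_{k'}+1)\le2\rho,$$
which is false. This proves the claim.

Every $b\in B_l$ thus displays less than $4e_k$ in rung $k'$, so $\Delta_b<5e_{k'}$. Since $b$ is recent, $B_l\subseteq\mathcal N_{k'}$. By (6) and (7),
$$s_l\le S_l(N_{k'})\le2^{-2^h}\rho .$$
At most six rungs have $\delta_l<3$, and at most $6\cdot2^h$ have $3\cdot2^h\le\delta_l<3\cdot2^{h+1}$. Therefore
$$\frac d{64}\le\sum_ls_l\le6\rho\Big(1+\sum_{h\ge0}2^h2^{-2^h}\Big)<14\rho,$$
contradicting $\rho<d/4096$. ∎

**Step 3: Once $i$ is in a deep rung $k$, no arm of age greater than $d$ claims it.**

Let $i$ be in the deep rung $k$ at time $u$. Let $z$ have age $A>d$, and suppose that its rung $j$ at half this age satisfies $1\le j\le k$.

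Arm $z$ was released before $i$, and $d_z\le A+d<2A$. By timeliness it is a contender for less than $A/2$. Hence it was a non-contender at some time in the first half of its life, in a rung $j_0\le j$. This gives $\Delta_z>9e_{j_0}\ge9e_j$. Since $\omega_j(u)\le2e_j$,
$$x_z(u)-3\omega_j(u)\ \ge\ \Delta_z-7e_j\ >\ 2e_j\ \ge\ 2e_k\ \ge\ x_i(u)\ \ge\ \mu_k(u).$$
Thus (2) fails.

**Step 4: Every sweep finishes before it would be aborted.**

Consider a sweep of scale $L$ launched at time $v$. Since dyadic intervals are nested, all sweeps of scale at most $L$ that are active during $[v,v+L)$ were launched in that interval.

Fix a rung $k$. If one of these sweeps, of scale $L'$, uses rung $k$ at time $u'$, assign it the interval
$$[u'-L',\ u'-L'/2]\subseteq[v-L,\ v+L].$$
Suppose a point $x$ lies in the intervals of two uses $(L',u')$ and $(L'',u'')$ with $L''\le L'/32$. Then $u''\in(x,x+L'']\subseteq[u'-L',u')$, contrary to (S2). So at most five scales cover any point $x$.

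For each scale $L'$, a use covering $x$ takes place in $[x+L'/2,x+L']$. This interval meets the lifetimes of at most two sweeps of that scale. Each point is therefore covered at most ten times, and the scales of all uses sum to at most $40L$.

A use of scale $L'$ creates at most $L'c_k/128$ units of work. Summed over all rungs, the work of these sweeps is at most
$$\frac{40L}{128}\sum_kc_k\le\frac{5L}{16}\cdot\frac P3 .$$
While our sweep is unfinished, either the whole capacity $P/3$ goes to these sweeps, or all current jobs of our sweep run at rate one. The first situation lasts at most $5L/16$. The second lasts at most $\sum_{2^k\le L/8}2^k<L/4$. Their sum is less than $L$.

**Step 5: Arm $i$ has left the deep rungs by age $d/8$.**

Suppose it has not. Consider a time $u$ at which its age lies in $[d/16,d/8]$, and let $k$ be its rung. By Lemma A.3 and (6), it stays in rung $0$ for at most $\rho$, so its rung $j$ at half its age is at least $1$. Lemma A.4 gives $\omega_j(u)\ge e_k$. For every $l\ge k$ we obtain
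$$x_i(u)-3\omega_j(u)\ \le\ -e_k\ \le\ -e_l\ \le\ \mu_l(u).$$
Thus, between ages $d/16$ and $d/8$, arm $i$ claims its current rung and all higher rungs.

Choose the scale $L\in(d/128,d/64]$. Take the first sweep of this scale launched at or after $a_i+d/16+L$. By Step 4, it finishes before
$$a_i+d/16+3L<a_i+d/8 .$$
By (5), it visits all deep rungs. We show by induction on $k$ that $i$ is above the deep rung $k$ when the sweep leaves that rung.

Let the sweep reach rung $k$ at time $u$. Arm $i$ is then in a rung $\ge k$, and we may assume it is in rung $k$.

- Condition (S1) holds by Step 3, because $128L>d$.
- Throughout $[u-L,u)$, arm $i$ claimed rung $k$ and had age at least $d/16\ge4L$. By (S1), no sweep of scale at most $L/32$ could use the rung in that period. Hence (S2) holds.

The sweep therefore uses rung $k$. All arms in this rung that display at most $x_i(u)$ belong to $\mathcal N_k$, and (5) gives
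$$N_k\le\frac{12\,d\,c_k}{C\,2^k}\le\frac{Lc_k}{128\cdot2^k}.$$
So the sweep selects $i$ and completes job $(i,k)$. It follows that $i$ has left all deep rungs before age $d/8$, a contradiction.

By Steps 1 and 5, arm $i$ is a contender for at most $d/8+8\rho<d/4$. This completes the induction over arms, and Lemma A.1 proves the theorem. ∎

### A.4 Proof of Theorem 6.4

**Part I: Necessity.** Fix a finite $R'\le R$. For large $t\ge\kappa R'$, put
$$n_r=\Big\lfloor\frac{Pt}{2W(r)}\Big\rfloor\qquad(1\le r\le R').$$
The base instance has $n_1$ arms with constant losses $\ell_{i,r}=32^i$ and envelope $\gamma=0$. All $\tau_i$ equal one, so the scheduler recommends arm $1$ with probability at least $2/3$.

For $r\le R'$ and $2\le j\le n_r$, form an alternative instance by setting the loss of arm $j$ to zero from budget $r$ onward. Take $\gamma$ equal to $32^j$ below $r$ and to zero from $r$ onward. Arms $i>j$ have $\tau_i=1$, and the others have $\tau_i\le r$. Hence
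$$\sum_iW(\tau_i)\le n_1W(1)+n_rW(r)\le Pt,$$
so the scheduler recommends $j$ with probability at least $2/3$.

With the same random seed, the two runs agree until arm $j$ reaches budget $r$. In the base instance, it must therefore reach this budget by time $t$ with probability at least $1/3$. The total work is at least the sum of the budgets reached by the arms. Taking expectations gives
$$Pt\ \ge\ \frac13\sum_{r\le R'}(n_r-1).$$
Dividing by $Pt$ and letting $t\to\infty$ yields $\sum_{r\le R'}1/W(r)\le6$. Since $R'$ was arbitrary, the claim follows.

**Part II: Sufficiency.** Put $r_k=2^{\max\{k-1,0\}}$ and $p_k=r_k/(2W(r_k))$. These shares are nonincreasing. We have $p_0+p_1=1/W(1)$, and for $k\ge2$,
$$p_k\le\sum_{2^{k-2}<r\le2^{k-1}}\frac1{W(r)} .$$
Thus $\sum_kp_k\le1$. If $\lceil\log_2\tau\rceil=k$, then $\tau\ge r_k$, and so
$$w(\tau)=2\tau\,\frac{W(r_k)}{r_k}\le2W(\tau).\qquad∎$$
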